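# Large deviations of the top eigenvalue of Cauchy random matrices at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalue $\lambda_{\max}$ of the Cauchy $\beta$-ensemble of size $N$. We prove a three-term formula for $\ln\mathbb P(\lambda_{\max}\le w)$ whose error is at most an absolute constant times $\beta$, for all $N\ge1$, $\beta>0$ and real $w$. The first two terms are built from the ground state of a one-dimensional Schrödinger problem. As $\beta\to0$ the formula gives the probability itself, prefactor included, uniformly in $N$ and $w$. It describes the crossover from independent Cauchy variables to the Coulomb gas, and shows exactly when the known left rate function applies.

---

The largest eigenvalue of a random matrix is a basic example of a maximum of strongly correlated variables. For Gaussian matrices its typical fluctuations follow the Tracy–Widom laws. Majumdar, Schehr, Villamaina and Vivo [1] studied a heavy-tailed counterpart, the Cauchy ensemble
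$$
P_{\rm joint}(\lambda_1,\dots,\lambda_N)\propto\prod_{j}(1+\lambda_j^2)^{-\beta(N-1)/2-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .\tag{1}
$$
For fixed $\beta$ and large $N$ they found three regimes for the density $P(w,N)$ of $\lambda_{\max}$. There is a right tail $N/(\pi w^2)$ for $w\gg N$, a central part for $w\sim N$, and a left tail $\exp[-\beta N^2\psi(w)]$ for $w\ll N$, where
$$
\psi(w)=\frac14\ln\frac{2\sqrt{1+w^2}}{w+\sqrt{1+w^2}} .
$$
The substitution $\lambda=\cot(\theta/2)$ turns (1) into the circular $\beta$-ensemble, and $\{\lambda_{\max}\le w\}$ into the event that an arc is empty. Earlier results are of two kinds.

- **Fixed temperature.** For $\beta=2$ the law is given by Painlevé transcendents [2, 3]. For general $\beta$, Valkó and Virág [4] found the large gap asymptotics of the limiting process up to a constant factor. That factor was recently determined in [5, 6] through finite-$N$ estimates for arcs. These are the sharpest left tail results we know of, and they keep $\beta$ fixed.
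- **Varying temperature.** When $\beta N$ stays bounded, entropy competes with energy [7], and the empirical measure obeys a large deviation principle containing both [8]. The local statistics become Poissonian as $\beta\to0$ [9]. Large deviation principles for extreme eigenvalues with $N$-dependent $\beta$ are studied in [10].

Here we treat $N$, $\beta$ and $w$ as three free parameters and obtain one formula for their whole range.

**Summary of results:** Write $w=\cot\varphi$ with $0<\varphi<\pi$, and set
$$
\gamma=\frac\beta2,\quad c=\gamma N,\quad s=\sin\frac\varphi2,\quad k=\cos\frac\varphi2,\quad n=Ns,\quad x=cs=\gamma n .
$$
Then $\psi(w)=-\frac12\ln k$, and $n$ is comparable to the mean number of eigenvalues above $w$. The left tail is the regime $n\gg1$.

Let $\varepsilon=\varepsilon(c,\varphi)$ be the lowest eigenvalue of
$$
-\chi''+\frac{c^2}{4}\chi=\frac{\varepsilon}{D}\,\chi,\qquad D(\eta)=2\cosh\eta-2\cos\varphi,\qquad \chi\in H^1(\mathbb R).\tag{2}
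$$
Normalize its positive, even eigenfunction by $\chi(\eta)\sim e^{-c|\eta|/2}$ at infinity, and put $\mathcal N=\int\chi^2D^{-1}d\eta$. Define
$$
F_0(c,\varphi)=\int_0^\varphi\frac{\varepsilon(c,\varphi')}{\sin\varphi'}\,d\varphi',\qquad
F_1(c,\varphi)=\frac12\,\partial_cF_0+\frac12\ln\frac{c^2\sin\varphi}{\pi\varepsilon^2\mathcal N}.\tag{3}
$$
Unless stated otherwise, $C$ and all implied constants are absolute.

**Theorem 1.** *For all $N\ge1$, $\beta>0$ and $w\in\mathbb R$,*
$$
\ln\mathbb P(\lambda_{\max}\le w)=-\frac{F_0(c,\varphi)}{\gamma}+F_1(c,\varphi)+\frac\gamma4\ln\Big(1+\frac{x}{1+\gamma}\Big)+O(\gamma).\tag{4}
$$

**Corollary 2.** *The following hold for all $\beta>0$ and $N\geq 1$.*

*(i) If $n\ge1$, then $\ln\mathbb P(\lambda_{\max}\le w)=-\gamma^{-1}F_0\,(1+O(1/n))$. Moreover*
$$
\frac2\pi N\operatorname{artanh}s\ \le\ \frac{F_0}{\gamma}-\beta N^2\psi(w)\ \le\ N\operatorname{artanh}s .\tag{5}
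$$
*Along any sequence with $n\to\infty$, one has $\ln\mathbb P(\lambda_{\max}\le w)\sim-\beta N^2\psi(w)$ if and only if $x\to\infty$.*

*(ii) If $\gamma^2\le\varepsilon$, in particular if $n\ge1$, then*
$$
P(w,N)=\frac{\varepsilon}{\gamma\sqrt{1+w^2}}\;\mathbb P(\lambda_{\max}\le w)\,\big(1+O(\gamma/\sqrt\varepsilon)\big),\qquad \gamma/\sqrt\varepsilon\le1/n .
$$

For fixed $\beta$, (4) gives the probability up to a bounded factor, and [5, 6] remain more precise there. What is new is the uniformity in $\beta$. In particular, for any $\beta_N\to0$ and any $w_N$, (4) gives the probability with relative error $O(\beta_N)$, however small that probability is.

Throughout, $E=\mathbb P(\lambda_{\max}\le w)$. After a rotation, $E$ is the probability that all angles of the circular ensemble satisfy $|\theta_j|\le\pi-\varphi$. We use the time $\tau=\ln(s/k)$, so that
$$d\tau=\frac{d\varphi}{\sin\varphi}=\frac{ds}{sk^2}.$$
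A dot denotes $\partial_\tau$. With $\Lambda=-\dot E/E$ we have $P(w,N)=\Lambda E\sin\varphi$.

**The right tail:** This side is elementary. The ordered angles have a log-concave density. By Prékopa's theorem that marginals of log-concave functions are log-concave [11], $\ln E$ is concave in $\varphi$.

For $N\ge2$, let $X$ be the spacing from a tagged angle to the next one. Its survival function $\bar F$ is log-concave for the same reason. We have $\mathbb EX=2\pi/N$ and $\mathbb E\ln\bar F(X)=-1$, so Jensen's inequality gives $\ln \bar F(2\pi/N)\ge-1$, as is classical in reliability theory. Since $-\partial_\varphi E=(N/\pi)\bar F(2\varphi)$, concavity yields, for every $\beta$,
$$
e^{-N\varphi/\pi}\le\frac{\pi(1+w^2)}{N}\,P(w,N)\le1\qquad(N\varphi\le\pi).
$$

**The left tail:** We prove Theorem 1 by two methods: loop equations for $\gamma$ bounded below, and a parabolic equation for $\gamma$ small.

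***Moderate and low temperatures.*** Loop equations near the midpoint of the gap were used for fixed $\beta$ in [5]. Testing a loop equation against powers of itself is an idea of [12].

**Proposition 3.** *Fix $\gamma_1>0$ and let $\alpha=\frac14(\gamma+\gamma^{-1}-3)$. For $\gamma\ge\gamma_1$, with constants depending only on $\gamma_1$,*
$$
\Lambda=\gamma n^2+(1-\gamma)n-\alpha k^2+O(\gamma k^2/n)\qquad(n\ge\tfrac12),\tag{6}
$$
$$
\ln E=\gamma N^2\ln k+(\gamma-1)N\operatorname{artanh}s+\alpha\ln(1+n)+O(\gamma)\qquad(\text{all }n).\tag{7}
$$

*Proof.* Condition on the gap, and put $u_j=(s/k)\tan(\theta_j/2)\in[-1,1]$ and $q(u)=s^2+k^2u^2$. The density of the $u_j$ is proportional to
$$W=\prod_j q(u_j)^{-\gamma(N-1)-1}\prod_{i<j}|u_i-u_j|^{2\gamma}.$$
For a polynomial $f$ with difference quotient $f[u,v]$, symmetrization gives
$$
\frac1W\sum_j\partial_j\big((qf)(u_j)W\big)=\gamma Q(f)+(1-\gamma)\sum_j(qf')(u_j),\qquad
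Q(f)=\sum_{i,j}(s^2+k^2u_iu_j)f[u_i,u_j].\tag{8}
$$
Set
$$T=\sum_j u_j,\qquad \sigma_m=\sum_j u_j^mq(u_j),\qquad Q_m=Q(u^m),\qquad e_m=Q_m-Q_{m+2}.$$
Then $|\sigma_m|\le\sigma_0$, $Q_0=0$, $Q_1=n^2+k^2T^2$ and $e_0=-2T\sigma_0$. Since $q(\pm1)=1$, the choice $f=u$ in (8) moves the two walls at unit speed, so
$$
\Lambda=\gamma n^2+\gamma k^2\,\mathbb ET^2+(1-\gamma)\mathbb E\sigma_0 .\tag{9}
$$
Expanding in power sums gives $Q_m-k^2e_m=\sum_{i+j=m-1}\sigma_i\sigma_j+2k^2T\sigma_m$. For $m=1,2,3$ this reads
$$
\begin{aligned}
\sigma_0^2+2k^2T\sigma_1&=n^2+k^2T^2-k^2e_1,\\
2\sigma_0\sigma_1+2k^2T\sigma_2&=-e_0-k^2e_2,\\
2\sigma_0\sigma_2+\sigma_1^2+2k^2T\sigma_3&=n^2+k^2T^2-e_1-k^2e_3 .
\end{aligned}\tag{10}
$$

Take $f=u^m(1-u^2)$ with $m\le3$, which produces no boundary terms. Each $\partial_je_m$ is a bounded combination of the sums $s^2\sum u_i^l$ with $l\ge0$ and $k^2\sum u_i^l$ with $l\ge1$. Hence $|\partial_je_m|\le C(\sigma_0+|T|)$, and
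$$\Big|\sum_j(qf)(u_j)\,\partial_je_m\Big|\le C(\sigma_0^2+|e_0|).$$
Multiply (8) by $e_m^{r-1}$ with $r$ even, integrate by parts and apply Hölder's inequality. In the $L^r$ norm,
$$
\|e_m\|^2\le C_r\big(\|e_m\|\|\sigma_0\|+\|\sigma_0\|^2+\|e_0\|\big).
$$
Starting with $m=0$, we get $\|e_m\|\le C_r(1+\|\sigma_0\|)$.

The first line of (10) gives
$$|(\sigma_0+ikT)^2-n^2|\le2k(|e_0|+|e_1|).$$
For $n\ge\frac12$ it follows that $\sigma_0$ and the $e_m$ are $O(n)$ in every $L^r$. Dividing by $|\sigma_0+ikT+n|\ge n$ gives $\sigma_0=n+O(k)$ and $T=O(1)$. The other two lines of (10) then give $\sigma_1=O(1)$ and $\sigma_2=n/2+O(1)$, again in every $L^r$.

Now test the case $m=0$ against $T$, and the case $m=1$ against $1$:
$$
2\gamma\,\mathbb E[T^2\sigma_0]+2(1-\gamma)\mathbb E[T\sigma_1]=\mathbb E[\sigma_0-\sigma_2],\qquad
\gamma\,\mathbb Ee_1=(1-\gamma)\mathbb E[3\sigma_2-\sigma_0].
$$
The first identity gives $\gamma\mathbb ET^2=\frac14+O(\gamma/n)$. The second, inserted in the first line of (10), gives
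$$\mathbb E\sigma_0=n-\frac{1-\gamma}{4\gamma}k^2+O(k^2/n).$$
Thus (9) becomes (6).

For $n\le\frac12$ we have $E\ge1-N\varphi/\pi\ge\frac12$, so (7) holds there. Integrating (6) extends it to all $n$. ∎

***A parabolic equation.*** Introduce the real function
$$
\Phi(\eta,\tau)=\mathbb E\Big[\prod_j(1+e^{\eta-i\theta_j})^{-\gamma};\ \text{all }|\theta_j|\le\pi-\varphi\Big],\qquad \Phi(-\infty,\tau)=E .
$$
Averages with this exponent are known to obey second-order equations [13]. We derive the one we need. From now on, primes denote $\partial_\eta$.

Let $W$ now be the integrand of $\Phi$, Vandermonde factor included, and let $f(\theta)=(1+e^{i\theta-\eta})^{-1}$ and $f_j=f(\theta_j)$. Direct differentiation gives $i\sum_j\partial_{\theta_j}W=W'=-\gamma W\sum_j f_j$ and
$$
i\sum_j\partial_{\theta_j}(f_jW)=\Big[(1+c-\gamma)\sum f_j-\gamma\Big(\sum f_j\Big)^2-\sum f_j^2\Big]W=-\frac{W''}\gamma-(N-1)W'.
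$$
The field $i[Df(\theta)-e^\eta+\cos\varphi]/\sin\varphi$ equals $\pm1$ at $\theta=\pm(\pi-\varphi)$. The divergence theorem therefore gives
$$
\dot\Phi=\frac D\gamma(\Phi''+c\Phi')+b\Phi',\qquad b=\cos\varphi-e^{-\eta}=\tfrac12(D'-D).\tag{11}
$$
At fixed $c$, the temperature enters only as an adiabatic parameter. We will show that $\Phi$ follows the instantaneous ground state.

***The ground state.*** The eigenvalue $\varepsilon$ is simple and smooth in $(c,\varphi)$. By rearrangement, $\chi$ decreases in $|\eta|$. Put
$$
\kappa=\frac c2,\qquad h=e^{-\kappa\eta}\chi,\qquad p=-\frac{\chi'}{\kappa\chi},\qquad \omega=\frac{Dp'}{2s},\qquad \varepsilon=x^2+ax .
$$
Then $D(h''+ch')=-\varepsilon h$. Near $-\infty$, $h$ is analytic in $e^\eta$, with limit $1$. The function $p$ is odd and satisfies
$$
\kappa p'+\kappa^2(1-p^2)=\varepsilon/D .\tag{12}
$$
We write $\langle\cdot\rangle$ for the average under the density $\mu=\chi^2/(\mathcal ND)$. We also set
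$$\rho=\sqrt D,\qquad \zeta=\cosh\tfrac\eta2,\qquad S=\frac{2\sinh(\eta/2)}\rho,\qquad \Delta=\sqrt{1-k^2S^2}=\frac{2s\zeta}\rho .$$
These satisfy $\rho/2\le\zeta\le1+\rho/2$ and
$$
\begin{gathered}
1-S^2=4s^2/D,\qquad \rho'=S\zeta,\qquad S'=2s\Delta/D,\qquad D'/D=S\Delta/s,\\
\dot D/D=2k^2(1-S^2),\qquad \rho\rho''=(1-S^2)\zeta^2+S^2\rho^2/4\ \ge\ \max(1-S^2,s^2).
\end{gathered}\tag{13}
$$

**Lemma 4.** *We have $2/\pi\le a\le1$ and $\dot\varepsilon/\varepsilon=\langle\dot D/D\rangle\in[0,2]$. For $\eta\ge0$,*
$$
\frac S4\le p\le S,\qquad \max\Big(s,\tfrac13\sqrt{1-S^2}\Big)\le\omega\le1,\tag{14}
$$
$$
1-p\le\min\Big\{\frac{\pi s}\rho,\ \frac{2s}{e^\eta-1},\ \Big(1+\frac1x\Big)(1-S^2)\Big\},\tag{15}
$$
$$
|\dot p|\le8k^2(1-p),\qquad\text{and}\qquad |\dot p|\le C(S+x^{-1/2})\ \text{ if }x\ge1.\tag{16}
$$

*Proof.* Regard $p$ as a smooth function of $S\in[0,1]$, with $p(0)=0$ and $p(1)=1$. Equation (12) becomes
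$$
\omega=\Delta\frac{dp}{dS}=a-x(Z-1),\qquad Z=\frac{1-p^2}{1-S^2}.
$$
Suppose $p>S$ on a maximal interval $(S_1,S_2)$. At $S_1$ we get $a\ge\Delta(S_1)$. Inside the interval $\omega>a\ge\Delta$, so $p-S$ increases and cannot return to zero. Hence $p\le S$, $Z\ge1$, and $\omega\le a=\frac{dp}{dS}(0)\le1$. Integrating $dp/dS\le a/\sqrt{1-S^2}$ gives $a\ge2/\pi$.

If $Z\equiv1$, then $\omega=\Delta\ge s$. Otherwise, at a maximum of $Z$ (possibly $S=1$) we have $p\,dp/dS=SZ>p$, so $\omega>\Delta\ge s$ there. This point minimizes $\omega$, so $\omega\ge s$ everywhere.

Differentiating (12) gives $\omega'=(\omega-x-a)D'/D+2\kappa p\omega$. With $p\le S$ this implies
$$
(\omega\rho)'\le2\rho'\big[\omega(\tfrac32+x/\Delta)-x-a\big].
$$
If $\omega\rho<2s/3$ at some point, the bracket is below $-\frac18$ from then on, and $\omega\rho\to-\infty$. This is impossible, so $\omega\ge\frac13\sqrt{1-S^2}$. Integration in $S$ gives $p\ge S/4$.

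The three bounds in (15) follow respectively from $dp/dS\le(1-S^2)^{-1/2}$, from $p'\le2s/D$, and from $Z\le1+1/x$.

Differentiating (12) in $\tau$ gives $\kappa(\chi^2\dot p)'=\varepsilon\chi^2D^{-1}(\dot\varepsilon/\varepsilon-\dot D/D)$. Integration over $\mathbb R$ identifies $\dot\varepsilon/\varepsilon$. Since $S^2$ increases on $\eta\ge0$,
$$
0\le-\kappa\chi^2\dot p=2k^2\varepsilon\int_\eta^\infty(S^2-\langle S^2\rangle)\frac{\chi^2}D\le2k^2\varepsilon\int_\eta^\infty\frac{S^2\chi^2}D .
$$
By (12) and (14), $\varepsilon S^2\chi^2/D\le-4\kappa(\chi^2(1-p))'$. This proves the first bound in (16).

If $x\ge1$, then $\varepsilon/D\le2\kappa^2$. Using $S\le4p$ and integrating by parts gives
$$\chi^2|\dot p|\le8\Big(S\chi^2+\int_S^1\chi^2\,dS\Big).$$
The second bound follows because $d\ln\chi^2/dS\le-xS/2$. ∎

Let $t=|\eta|/s$. Then $|S|\asymp\min(1,t)$ and $1-S^2\le C(1+t)^{-2}$. By (14), $\ln(\chi(0)/\chi)\asymp x\min(t,t^2)$, and hence
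$$
\mu\,d\eta\le C\sqrt{1+x}\;e^{-x\min(t,t^2)/C}(1-S^2)\,dt .\tag{17}
$$
From (15) and (16),
$$
|\ln h(0)|+\sup_\eta|\partial_\tau\ln\chi|\le9\kappa\int_0^\infty(1-p)\,d\eta\le C(x+\sqrt x).\tag{18}
$$
Multiplying (2) by $e^{-\kappa\eta}$ and integrating gives $\varepsilon\int h/D=c$. We also have $\int d\eta/D=(\pi-\varphi)/\sin\varphi$ and $h(0)e^{-xt}\le h,\chi\le1$. Therefore
$$
\varepsilon\sim\frac{2x}{\pi},\qquad\mathcal N\sim\frac{\pi}{2s}\qquad\text{as }x,s\to0 .\tag{19}
$$
The Rayleigh quotient of (2) gives $\partial_c\varepsilon=\kappa\langle D\rangle\le\varepsilon/\kappa$. Thus $F_0$ and $F_1$ tend to zero as $\varphi\to0$.

Now put $U=e^{F_0/\gamma-F_1}\Phi/h$. Equation (11) becomes
$$
\dot U=\frac1\gamma\mathcal AU+bU'+(G-\dot F_1)U,\qquad
\mathcal A=D(\partial_\eta^2-2\kappa p\,\partial_\eta),\qquad G=-\kappa b(1+p)-\partial_\tau\ln\chi .\tag{20}
$$
The operator $\mathcal A$ is symmetric for $\mu$. Parity, one integration by parts, and the identity $D(\ln D)''=4\sin^2\varphi/D-2\cos\varphi$ give
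$$
\langle-\kappa b\rangle=\frac{\partial_c\varepsilon}2,\qquad
\langle-\kappa bp\rangle=\frac{\cos\varphi}2-\frac{\dot\varepsilon}{2\varepsilon},\qquad
\langle\partial_\tau\ln\chi\rangle=\frac{\dot{\mathcal N}}{2\mathcal N}+\frac{\dot\varepsilon}{2\varepsilon}.
$$
So $\dot F_1=\langle G\rangle$, which is the reason for definition (3). By (15), $|b|(1+p)\le Cs(1+t)$. Then (17) and (18) give
$$
|\dot F_1|\le C(x+\sqrt x)\le C\sqrt\varepsilon .\tag{21}
$$

***A gradient bound.*** The next lemma shows that $U$ varies little in $\eta$.

**Lemma 5.** *There are absolute constants $\gamma_0\in(0,\frac12)$ and $K$ such that, for $\gamma\le\gamma_0$, $U$ is positive and $V=U'/U$ satisfies*
$$
|V|\le K\gamma k\min\Big(\frac1\rho,\sqrt{\frac\kappa\rho}\Big),\qquad\int_{-\infty}^0|V|\,d\eta\le C\gamma .\tag{22}
$$

*Proof.* While $U>0$, equation (20) gives
$$
\dot V=\mathcal K[V]+G',\qquad\mathcal K[V]=\frac1\gamma\big(D(V'+V^2-2\kappa pV)\big)'+(bV)' .
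$$

*Step 1: the source.* We have $G'=\kappa[\dot p-e^{-\eta}(1+p)-bp']$, and we claim
$$
|G'|\le C\kappa k^2\quad(\eta\in\mathbb R),\qquad|G'|\le C\kappa s\zeta/\rho\quad(\eta\le0).\tag{23}
$$
Lemma 4 and $|b|\le2\rho\zeta$ give the second bound, and also $|G'|\le C\kappa$ everywhere.

It remains to treat $k\le\frac12$. Put $p_0=\tanh(\eta/2)$. From $s\le\omega\le1$ we get $p'=p_0'(1+O(k^2))$, and hence $1+p=(1+p_0)(1+O(k^2))$. The first bound now follows from $b=2k^2-(1+e^{-\eta})$ and $(1+e^{-\eta})(1+p_0)=2$.

*Step 2: the initial data.* Fix $N$ and $\gamma<\frac12$, and let $\varphi\to0$. By dominated convergence, $\Phi$ tends uniformly to a continuous function $\Phi_0$. Rotation invariance gives $\Phi_0=1$ on $\eta\le0$.

For $\eta>0$ we have $\dot\Phi=\sin\varphi\,\partial_\varphi\Phi\to0$. So (11) shows that $-\Phi_0'$ is a multiple of $e^{-c\eta}(1-e^{-\eta})^{-\gamma}$. The multiple is positive because $\Phi_0(\infty)=0$. Thus $R=-\Phi_0'/\Phi_0$ satisfies
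$$
\frac cR=\int_0^\infty ce^{-cv}\Big(1+\frac{1-e^{-v}}{e^\eta-1}\Big)^{-\gamma}dv .
$$
Jensen's inequality gives $c\le R\le c\,(1+1/(c\rho))^\gamma$. The limit $V_0$ of $V$ vanishes on $\eta<0$ and equals $c-R$ on $\eta>0$. Hence
$$
|V_0|\le\gamma\min\big(1/\rho,\ 2\sqrt{c/\rho}\big).
$$

Away from $\eta=0$, the convergence $e^{|\eta|}V\to e^{|\eta|}V_0$ is uniform. This follows from (15) and the analyticity of $\Phi$ in $e^\eta$ and of $e^{c\eta}\Phi$ in $e^{-\eta}$. Near $\eta=0$, the identity $W'=i\sum\partial_{\theta_j}W$ writes $\Phi'$ as a boundary integral, and gives $|V|\le C_{N,\gamma}\,\rho^{-\gamma}$. Therefore, for $K\ge4$ and small $\varphi$, $U$ is positive and the pointwise bounds in (22) hold strictly.

*Step 3: barriers.* Take $B=\gamma m(\tau)\rho^{\nu-1}$, with $\nu\in\{0,\pm\frac12\}$ and $\dot m/m\ge-s^2$. Using (13),
$$
\begin{aligned}
-\gamma^{-1}\big(D(B'-2\kappa pB)\big)'&=m\rho^\nu\big[(1-\nu)(\rho''+\nu\rho'^2/\rho)+2\kappa(p'\rho+(1+\nu)p\rho')\big],\\
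\gamma^{-1}(DB^2)'&=m\rho^\nu\cdot2\nu B\rho',\\
(bB)'-\dot B&\le\gamma m\rho^\nu\big[4\rho''+|\nu|\rho'^2/\rho+\tfrac12(1+\nu)|\rho'|\big].
\end{aligned}
$$
Where $|p|\ge\frac34$, the $|\rho'|$ term in the third line is at most two thirds of the $p\rho'$ term in the first, because $2\kappa\ge\gamma$. Where $|p|<\frac34$, (13) and (15) give $|\rho'|\le C\rho''$. Also, by (14),
$$p'\rho+p\rho'\ge\tfrac13(1-S^2)+\tfrac14S^2\zeta\ge\zeta/8 .$$
So, for an absolute $\delta>0$ and both signs,
$$
\dot B\mp\mathcal K[\pm B]\ge m\rho^\nu\Big[(1-\nu-C\gamma)\rho''+\big(\nu(1-\nu)-\gamma|\nu|\big)\frac{\rho'^2}\rho+\delta\kappa\zeta-2|\nu|B\zeta\Big].\tag{24}
$$
We first use two choices, both allowed because $\dot k/k=-s^2$.

- For $\nu=0$ and $m=Kk$, the right side of (24) is at least $Kk\delta\kappa$.
- For $\nu=\frac12$ and $m=Kk\sqrt\kappa$, use $\rho\rho''+\rho'^2=\cosh\eta\ge\zeta$ and the arithmetic–geometric mean inequality. The right side is then at least $Kk\kappa\zeta(\sqrt{\delta/2}-K\gamma)$.

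By (23), both exceed $|G'|$ if $K$ is chosen large and then $\gamma_0$ small.

Since $V=O(e^{-|\eta|})$ locally uniformly in $\tau$, a first contact $V=\pm B$ would occur at a finite $\eta$. The strict differential inequality excludes it. Positivity of $U$ persists, because $U\ge U(-\infty)e^{-\int B}$ and $U(-\infty)>0$. This proves the pointwise bounds.

*Step 4: the left half-line.* Let $L=\max(2,8/\delta)$. If $\kappa\le L$, we integrate the bound $K\gamma\sqrt{\kappa/\rho}$.

If $\kappa\ge L$, put $\ell=s+1/\kappa$ and use $\nu=-\frac12$, $m=K'\sqrt\ell$ on $\eta\le0$, with $K'>K\sqrt L$. Where $\rho\le L\ell$, which includes $\eta=0$, we already have $|V|<B$. Where $\rho\ge L\ell$, the same holds for small $\varphi$ by Step 2. In that region $\rho'^2/\rho\le2\kappa\zeta/L$ and $B\le K'\gamma\kappa$, so the right side of (24) is at least
$$K'\sqrt{\ell/\rho}\;\kappa\zeta\,(\delta-2/L-K'\gamma).$$
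This exceeds the second bound in (23) for $K'$ large and $\gamma_0$ small. Hence $|V|\le K'\gamma\sqrt\ell\,\rho^{-3/2}$ on $\eta\le0$.

Since $\rho\ge|\eta|$, this bound integrates to $O(\gamma)$ over $\{\rho\ge\ell\}$. On $\{\rho<\ell\}$ we have $|\eta|\le2/\kappa$, and there $K\gamma\sqrt{\kappa/\rho}$ integrates to $O(\gamma)$. ∎

***Evaluation of the amplitude.*** It remains to find the value of $U$ at one point.

**Lemma 6.** *After decreasing $\gamma_0$ if necessary, $\ln U(0,\tau)=\frac\gamma4\ln(1+x)+O(\gamma)$ for $\gamma\le\gamma_0$.*

*Proof.* For $f=1$ or $f=1-\gamma p/2$, integration by parts in (20) gives
$$
\partial_\tau\langle fU\rangle=\big\langle U\,[\gamma^{-1}\mathcal Af+\dot f-bf'+\mathcal Gf]\big\rangle,\qquad
\mathcal G=G-\langle G\rangle+\frac{\dot\mu-(b\mu)'}\mu .\tag{25}
$$
The boundary terms are $O(e^{-c|\eta|})$ and vanish. We have $\langle\mathcal G\rangle=0$ and
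$$
\mathcal G_0:=\mathcal G-\mathcal G(0)=-\kappa(1-e^{-\eta})+\kappa bp-\kappa\int_0^\eta\dot p+4k^2S^2 .
$$
Write $\hat U=U/U(0)$. For $f=1$, equation (25) says
$$\partial_\tau\ln\langle U\rangle=\operatorname{Cov}_\mu(\mathcal G_0,\hat U)/\langle\hat U\rangle .$$
We split time into three consecutive intervals, of which the last two may be empty.

*(a) $x\le1$.* By (22), $|\ln\hat U|\le C\gamma k\sqrt{xt}$. By (16) and $|b|\le2\rho\zeta$,
$$
(1-S^2)|\mathcal G_0|\le C\Big[xs+\frac x{1+t}+\frac1{(1+t)^2}\Big].
$$
Then (17) gives
$$\langle|\mathcal G_0|\rangle\le C,\qquad \langle|\hat U-1|\rangle\le C\gamma k\sqrt x,\qquad \langle|\mathcal G_0||\hat U-1|\rangle\le C\gamma k(s+\sqrt x).$$
So $|\partial_\tau\ln\langle U\rangle|\le C\gamma k(s+\sqrt x)$, whose integral over this interval is $O(\gamma)$. By (18), (19) and $\Phi_0(0)=1$, we also have $U(0)\to1$ as $\tau\to-\infty$.

For the other two intervals, write $O_*(y)$ for $O(y/(1-S^2))$, and note that $\zeta^2\le1/(1-S^2)$. When $x\ge1$, (17) and (22) give
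$$\langle O_*(t^j)\rangle=O(x^{-j/2}),\qquad |\hat U-1|\le C\gamma kt .$$
Since $b=1-e^{-\eta}-2s^2$, Lemma 4 gives
$$
\mathcal G_0=-\kappa(1-e^{-\eta})+O_*(xt^2+\sqrt x\,t+xst),\qquad\kappa(1-e^{-\eta})=O_*(xt).\tag{26}
$$

*(b) $x\ge1$ and $s\le\frac12$.* Take $f=1-\gamma p/2$, which cancels the first term of $\mathcal G_0$. Indeed, differentiating (12),
$$
J:=\gamma^{-1}\mathcal Af=\frac{\varepsilon D'}{2\kappa D}=\kappa\Big(1+\frac ax\Big)(1-S^2)\sinh\eta=\kappa(1-e^{-\eta})+O_*(xt^2+t).
$$
Put $H=J+\mathcal G$ and $r=s+x^{-1/2}$. Then $\langle H\rangle=0$, and (26) gives $\langle(t+t^2)|H|\rangle\le Cr$. Equation (25) reads
$$
\frac{\partial_\tau\langle fU\rangle}{U(0)}=\langle(\hat U-1)H\rangle-\frac\gamma2\big\langle\hat U(\dot p-bp'+pH)\big\rangle+\frac\gamma2\langle\hat UpJ\rangle .
$$
The first two terms are $O(\gamma r)$, by (16) and $|bp'|\le s+2t$. In the last term, replacing $\hat U$ by $1$ costs $O(\gamma r)$. Integration by parts and (13) give
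$$
\langle pJ\rangle=\frac\varepsilon{4\kappa^2}\Big\langle\frac{D''}D-\frac{2D'^2}{D^2}\Big\rangle
=\Big(1+\frac ax\Big)\Big\langle\frac{1-S^2\cos\varphi}2-2S^2\Delta^2\Big\rangle=\frac12+O(1/x).
$$
Since $\langle f\hat U\rangle=1+O(\gamma r)$, we obtain $\partial_\tau\ln\langle fU\rangle=\gamma/4+O(\gamma r)$. On this interval $\int r\,d\tau\le C$.

*(c) $x\ge1$ and $s\ge\frac12$.* With $f=1$, (26) gives $|\partial_\tau\ln\langle U\rangle|\le C\gamma k$. On this interval $\int k\,d\tau\le C$.

On each interval, $\ln\langle fU\rangle=\ln U(0)+O(\gamma)$. The time spent in (b) before $\tau$ is $\ln(1+x)+O(1)$. Adding the three contributions proves the lemma. ∎

***Proof of Theorem 1.*** We have $E=e^{-F_0/\gamma+F_1}U(-\infty)$. Lemmas 5 and 6 therefore give (4) for $\gamma\le\gamma_0$.

To reach larger $\gamma$, we compare the two methods where both apply. Given $c\ge\gamma_0$, let $M=\lceil c/\gamma_0\rceil$. For the two parameter pairs $(N,\gamma)=(M,c/M)$ and $(2M,c/(2M))$, the value of $\gamma$ lies in $[\gamma_0/4,\gamma_0]$. Both (4) and (7) hold for these pairs. Solving the two resulting linear relations gives, uniformly in $c\ge\gamma_0$ and $\varphi$,
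$$
\begin{aligned}
F_0&=-c^2\ln k+c\operatorname{artanh}s-\tfrac14\ln(1+x)+O(1),\\
F_1&=c\operatorname{artanh}s-\tfrac34\ln(1+x)+O(1).
\end{aligned}\tag{27}
$$
If $\gamma\ge\gamma_0$, then $c\ge\gamma_0$, and
$$\ln(1+x)=\ln(1+n)+O(\gamma),\qquad \ln\Big(1+\frac x{1+\gamma}\Big)=\ln(1+n)+O(1).$$
Substituting (27) shows that (4) is equivalent to (7). ∎

***Proof of Corollary 2.*** (i) Since $\varepsilon\asymp x+x^2$ and $s\asymp\min(1,e^\tau)$, we have $F_0\asymp\varepsilon\,(1+\tau_+)$. By (21), $|F_1|\le C\sqrt\varepsilon\,(1+\tau_+)$. Together with $\varepsilon\ge\gamma^2n^2$ and (4), this gives the first claim. Integrating $2x/\pi\le\varepsilon-x^2\le x$ gives (5). The last claim follows because
$$\frac{N\operatorname{artanh}s}{\beta N^2\psi(w)}\asymp\frac1x .$$

(ii) Let $v=\pm\gamma/\sqrt\varepsilon$. From (4), (21) and $|\dot\varepsilon|\le2\varepsilon$,
$$
\ln E(\tau)-\ln E(\tau+v)=\frac{v\varepsilon}\gamma\,(1+O(|v|)).
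$$
Because $\ln E$ is concave in $\varphi$, its derivative lies between the two corresponding difference quotients. The increments of $\varphi$ are $v\sin\varphi\;e^{O(v)}$. Hence $\Lambda=(\varepsilon/\gamma)(1+O(|v|))$. ∎

**The central part and the crossover:** Let $\beta\to0$ and $N\to\infty$, at any relative rate. For $w=N\xi$ with $\xi>0$ fixed, (4), (19) and (21) give
$$E\to e^{-1/(\pi\xi)} .$$
This is the Fréchet law, in agreement with the Poisson limit of [9].

The repulsion enters the leading order on the smaller scale $w\sim\beta N$. Suppose that $w\to\infty$ and $\beta N/(4w)\to x_0\in(0,\infty)$. The substitution $\eta=2sy$ turns the weight in (2) into $(1+s^{-2}\sinh^2sy)^{-1}$, which tends uniformly to $(1+y^2)^{-1}$. The variational principle and dominated convergence then give
$$
\frac\beta2\ln E\to-\int_0^{x_0}\varepsilon_*(x)\frac{dx}x,\qquad
\varepsilon_*(x)=\inf_\chi\frac{\int(\chi_y^2+x^2\chi^2)\,dy}{\int\chi^2(1+y^2)^{-1}dy}.
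$$
By (19) and Lemma 4, $\varepsilon_*\sim2x/\pi$ as $x\to0$ and $\varepsilon_*\sim x^2$ as $x\to\infty$. This rate function therefore joins the Fréchet exponent $N/(\pi w)$ to the exponent $\beta N^2/(16w^2)$ of [1]. If instead $\beta N/2\to c\in(0,\infty)$ with $w$ fixed, the speed is $N$ and the rate function is $F_0(c,\varphi)/c$.

**Comparison with known cases:** As $c\to0$ at fixed $\varphi$, one has $\varepsilon\sim c\sin\varphi/(\pi-\varphi)$ and $\mathcal N\to(\pi-\varphi)/\sin\varphi$. The two terms of $F_1$ cancel, and (4) reduces to $E=(1-\varphi/\pi)^N$, the exact law for independent Cauchy variables.

For fixed $\beta$, take $\varphi=L/(2N)$ and let $N\to\infty$. Then (7) gives
$$
\ln E=-\frac{\beta L^2}{64}+\frac{\beta-2}8L+\frac14\Big(\frac\beta2+\frac2\beta-3\Big)\ln(1+L)+O_\beta(1),
$$
which agrees with [4].

To conclude, the distribution function of the top eigenvalue of the Cauchy ensemble is given by (4), up to a factor $e^{O(\beta)}$, for every size, temperature and threshold. The parameter $x$ decides whether entropy or Coulomb energy governs the left tail, and the ground state of (2) describes the passage between the two. Identifying the $O(\beta)$ term uniformly in all three parameters remains open.

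## References

[1] S. N. Majumdar, G. Schehr, D. Villamaina and P. Vivo, *Large deviations of the top eigenvalue of large Cauchy random matrices*, arXiv:1210.5400.

[2] N. S. Witte and P. J. Forrester, *Gap probabilities in the finite and scaled Cauchy random matrix ensembles*, Nonlinearity 13 (2000).

[3] J. Najnudel, A. Nikeghbali and F. Rubin, *Scaled limit and rate of convergence for the largest eigenvalue from the generalized Cauchy random matrix ensemble*, arXiv:0901.4800.

[4] B. Valkó and B. Virág, *Large gaps between random eigenvalues*, Ann. Probab. 38 (2010).

[5] J. Liu and L. Zhang, *Large-gap asymptotics for β-ensembles*, arXiv:2612.43767.

[6] *Gap probabilities for the circular β-ensemble*, arXiv:2612.48946.

[7] R. Allez, J.-P. Bouchaud and A. Guionnet, *Invariant beta ensembles and the Gauss–Wigner crossover*, Phys. Rev. Lett. 109 (2012).

[8] D. García-Zelada, *A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures*, Ann. Inst. H. Poincaré Probab. Statist. 55 (2019).

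[9] R. Allez and L. Dumaz, *From sine kernel to Poisson statistics*, Electron. J. Probab. 19 (2014).

[10] S. Wang and Q. Zeng, *Lower tail large deviations of the extreme eigenvalue of beta-ensembles*, arXiv:2611.41242.

[11] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).

[12] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. 390 (2022).

[13] J. Kaneko, *Selberg integrals and hypergeometric functions associated with Jack polynomials*, SIAM J. Math. Anal. 24 (1993).
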